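\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rv}{rv}
\DeclareMathOperator{\RV}{RV}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Transformers of bounded degree have bounded depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the work of Lai, Lim, and Liu, a spline is a ReLU-activated encoder exactly when it is a maximum of minima of polynomials. Their argument gives no control over the degrees of these polynomials, and hence none over the number of layers. The Pierce--Birkhoff conjecture, that every spline has such a representation, has since been disproved. We show that an effective version of it survives. There is a computable function $D(n,k)$ such that a degree-$k$ spline in $n$ variables, on any semialgebraic partition, either has no max--min representation at all or has one by polynomials of degree at most $D(n,k)$. So an encoder of any depth whose output has degree $k$ is equal to one whose numbers of layers and heads depend only on $k$ and the dimensions. We also prove that it is decidable whether a given spline is an encoder. Two lower bounds complete the picture. Quadratic splines can require $\Omega(\log n)$ layers at any width, and the width cannot be bounded even when the number and degrees of all polynomials defining the spline are fixed.
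\end{abstract}
\maketitle

A feed forward $\ReLU$-network computes a linear spline, and every linear spline on $\R^n$ is computed by such a network whose depth depends on $n$ alone \cite{ABMM}. The number of pieces affects only the width. Lai, Lim, and Liu \cite{LLL} sought the corresponding statement for the transformer \cite{Vaswani}. They showed that every $\ReLU$-transformer is a spline, i.e., a continuous piecewise polynomial function on a semialgebraic partition, and that every function
\begin{equation}\label{eq:maxmin}
f=\max_{i}\min_{j}\,\xi_{ij},
\end{equation}
with finitely many polynomials $\xi_{ij}$, is a $\ReLU$-encoder. The Pierce--Birkhoff conjecture \cite{BP,HI} asserted that every spline has the form \eqref{eq:maxmin}.

Two things were missing from the analogy with neural networks. The first was the conjecture itself. It holds for $n\le 2$ \cite{Mahe}, but Lai, Lim, and Ren \cite{LLR} have shown that it is false in general. So some splines are transformers and some are not, and one would like to be able to tell which. The second was a bound on the depth. The $\xi_{ij}$ may need to have higher degree than the pieces of $f$, and it is their degree that governs the number of layers. The discussion after \cite[Theorem~3.8]{LLL} points out that no effective form of the conjecture had been proposed, and leaves open whether layers, heads, and widths can be bounded.

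We settle these questions for all splines in all dimensions.
\begin{enumerate}[label=\upshape(\roman*)]
\item If a degree-$k$ spline on $\R^n$ has the form \eqref{eq:maxmin}, then it has this form with $\deg\xi_{ij}\le D(n,k)$. The function $D$ is computable and does not depend on the number or shape of the pieces (Theorem~\ref{thm:main}).
\item Consequently the numbers of layers and heads can be bounded in terms of the degree and the dimensions (Corollary~\ref{cor:depth}).
\item An algorithm decides whether a given spline is an encoder (Corollary~\ref{cor:decide}).
\item The depth must grow with $n$, already for $k=2$ (Theorem~\ref{thm:lower}).
\item The width admits no bound, already for $n=50$, $k=2$, and a fixed number of pieces (Theorem~\ref{thm:width}).
\end{enumerate}

The best earlier bounds concern partitions into polyhedra. Ovchinnikov \cite{Ovch} treated $k=1$, and Lai and Lim \cite{LL} obtained \eqref{eq:maxmin} with degree $2k+1$ for all $k$. On such partitions, two hidden $\ReLU$ layers suffice when $k=1$ \cite{BHRSY}, and three hidden layers of $\ReLU$ powers suffice for every $k$ \cite{HX}. These bounds are independent of $n$, and (iv) shows that this independence is lost on curved partitions. For curved partitions in three or more variables we know of no earlier degree bound or decision procedure. The closest antecedent of (iii) is the theorem of Acquistapace, Andradas, and Broglia \cite{AAB} that one can decide whether two semialgebraic sets are separated by a polynomial. As in their work, the task is to replace arbitrary orderings by ones with a finite description. Here we must also control the size of the separating polynomial, and do so uniformly in parameters.

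Our function $D(n,k)$ comes from a search that is proved to terminate, and we have no explicit upper estimate for it. As in \cite{LLL}, all transformers are $\ReLU$-activated and have no layer normalization.

\subsection{Understanding depth via ordered fields}

Madden \cite{Madden} showed that a failure of \eqref{eq:maxmin} is always witnessed by two points with coordinates in an ordered extension of $\R$. Suppose that some splines require ever higher degrees. Then a limit of them is a spline over a nonarchimedean field $F$ for which no degree suffices. Such limits are a standard source of bounds in algebra \cite{DS}, provided the failure can be carried back from $F$ to $\R$. In our problem it cannot in general, as (v) shows. However, the witnesses that arise from unbounded \emph{degree} are special. They lie in a tame extension of $F$, one that fills no gap of $F$. Our main technical result, Theorem~\ref{thm:transfer}, implies that tame witnesses can be carried back. We prove it by passing repeatedly to residue fields until only a first-order statement about $F$ remains.

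\section{Mathematical description of the problem}\label{sec:math}

\subsection{Notations}

A \emph{spline} is a continuous function $f:\R^n\to\R$ that agrees with a polynomial on each set of a finite semialgebraic partition of $\R^n$. It has \emph{degree} $k$ if these polynomials have degree at most $k$. As in \cite{LL}, and unlike in \cite{LLL}, we do not restrict the degrees of the polynomials that define the partition. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

Let $\MM_D$ be the set of functions \eqref{eq:maxmin} with all $\deg\xi_{ij}\le D$. It is closed under linear combinations, maxima, and minima. A function is \emph{max-definable} if it lies in some $\MM_D$. These notions apply to matrix-valued functions coordinatewise. The next lemma is a quantitative form of a result of Henriksen and Isbell \cite{HI}.

\begin{lemma}\label{lem:prod}
If $f,g\in\MM_D$, then $fg\in\MM_{3D}$.
\end{lemma}
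\begin{proof}
By polarization it suffices to treat $f^2$. Write $|f|=\max_i\min_j\xi_{ij}$ with $\deg\xi_{ij}\le D$. Since $x\mapsto x|x|$ is increasing, $f^2=\max_i\min_j\xi_{ij}|\xi_{ij}|$. Now use $x|x|=\max(\min(x^2,x^3+x),-x^2)$.
\end{proof}

We use standard facts about real closed fields and semialgebraic sets \cite{BPR} and about valuations \cite{EP} without comment. The letters $F,F',F^*$ always denote real closed fields. Unless stated otherwise, a formula is a first-order formula in the language of ordered rings. A list is \emph{enumerable} if an algorithm can print it.

\subsection{Transformers}

We follow \cite{LLL}. An attention head is a map $X\mapsto V(X)\ReLU(K(X)^\tp Q(X))$ on $\R^{n\times p}$, where each of $Q,K,V$ has the form $X\mapsto AX+B$. An attention module stacks several heads. A \emph{$t$-layer encoder} is a composition $\varphi_t\circ\alpha_t\circ\dots\circ\varphi_1\circ\alpha_1$ of attention modules $\alpha_i$ and feed forward $\ReLU$-networks $\varphi_i$, the latter acting on columns. A \emph{decoder} is defined in the same way, with the entries of $\ReLU(K(X)^\tp Q(X))$ below the diagonal set to zero. It is \emph{autoregressive}: column $j$ of the output depends only on the first $j$ columns of the input.

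Each layer multiplies twice. So by Lemma~\ref{lem:prod},
\begin{equation}\label{eq:nine}
\text{every $t$-layer encoder or decoder lies in }\MM_{9^t}.
\end{equation}
The converse is \cite[Theorem~3.8 and Corollary~3.10]{LLL}. The counts below are read off from the proofs there, in which every two layers double the degree of the available monomials and the last network takes the maxima and minima.

\begin{theorem}[Lai--Lim--Liu]\label{thm:LLL}
Let $D\ge2$ and let $f:\R^{n\times p}\to\R^{r\times p}$ lie in $\MM_D$. Then $f$ is an encoder with $2\lceil\log_2D\rceil$ layers. The numbers and dimensions of its heads, and the sizes of all its networks except the last, are bounded in terms of $n,p,r,D$. If $f$ is autoregressive, the same holds with a decoder.
\end{theorem}

\subsection{Obstructions}

A \emph{family of triples} consists of quantifier-free formulas $U(\tau,x)$, $V(\tau,x)$ and a polynomial $g\in\Z[\tau,x]$, where $x=(x_1,\dots,x_n)$ and $\tau$ is a tuple of parameters. A value of $\tau$ in $F$ gives a \emph{triple} $(U,V,g)$ of two semialgebraic sets and a polynomial over $F$. If $a$ has coordinates in an ordered extension of $F$, then $a\in U$ means that $U(\tau,a)$ holds.

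\begin{definition}[Obstruction]
Let $L\supseteq F$ be an ordered field and let $a,b\in L^n$ with $a\in U$ and $b\in V$. The pair $(a,b)$ is a \emph{$D$-obstruction} for $(U,V,g)$ if no $h\in F[x]$ of degree at most $D$ satisfies
\[
h(a)\ge g(a)\quad\text{and}\quad h(b)\le0.
\]
It is an \emph{obstruction} if it is a $D$-obstruction for every $D$.
\end{definition}

Let $f$ be a spline of degree $k$. A \emph{triple of $f$} is a triple $(U,V,\xi-\xi')$ over $\R$ in which $\xi,\xi'$ have degree at most $k$, $f=\xi$ on $U$, and $f=\xi'$ on $V$. The following is Madden's criterion \cite{Madden}, with degrees recorded.

\begin{lemma}[Two points suffice]\label{lem:two}
Let $f$ be a spline of degree $k$ and let $D\ge k$.
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item If $f$ is max-definable, then no triple of $f$ has an obstruction.
\item If $f\notin\MM_D$, then there are points $a,b$ over a real closed extension of $\R$ that form a $D$-obstruction for every triple of $f$ with $a\in U$ and $b\in V$.
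\end{enumerate}
\end{lemma}
\begin{proof}
The identity \eqref{eq:maxmin} persists over real closed extensions of $\R$. Given $a\in U$ and $b\in V$, choose $i$ attaining the maximum at $a$, and then $j$ minimizing $\xi_{ij}(b)$. Then $\xi_{ij}(a)\ge\xi(a)$ and $\xi_{ij}(b)\le\xi'(b)$. Taking $h=\xi_{ij}-\xi'$ proves (i).

Suppose the conclusion of (ii) fails. Adding $\xi'$ back, we find for all $a,b$ a real polynomial $h$ of degree at most $D$ with $h(a)\ge f(a)$ and $h(b)\le f(b)$. Fix $a$. By the compactness theorem, finitely many such $h$ serve for all $b$. Their minimum $f_a$ satisfies $f_a\le f$ on $\R^n$ and $f_a(a)\ge f(a)$. By compactness again, $f$ is the maximum of finitely many $f_a$. So $f\in\MM_D$.
\end{proof}

The next lemma is the reason our bound will not depend on the partition.

\begin{lemma}[One family for all splines]\label{lem:family}
Given $n$ and $k$, one can compute a quantifier-free formula $U(\tau,x)$ with the following property. For every degree-$k$ spline $f$ on $\R^n$ and every point $a$ over a real closed extension of $\R$, there is a real $\tau$ such that $U(\tau,a)$ holds and $f$ agrees with a polynomial of degree at most $k$ on $\{x\in\R^n:U(\tau,x)\}$.
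\end{lemma}
\begin{proof}
Evaluate the real polynomials of degree at most $k$ at $a$. The image is a finite-dimensional totally ordered real vector space, so its order is lexicographic. Hence these polynomials have a basis $e_1,\dots,e_N$ such that, for some $r$, the values $e_1(a),\dots,e_r(a)$ are positive, each infinitesimal relative to the one before, and the remaining values are zero. For every real $\epsilon>0$, the point $a$ lies in
\[
C_\epsilon=\{x: e_r(x)>0,\ \ e_{i+1}(x)<\epsilon e_i(x)\text{ for }i<r,\ \ e_i(x)=0\text{ for }i>r\}.
\]
Any given polynomial of degree at most $k$ has constant sign on $C_\epsilon$ once $\epsilon$ is small. Choose $\epsilon$ so that this holds for all differences of the polynomial pieces $\xi_i$ of $f$. The sets $\{x\in C_\epsilon:f(x)=\xi_i(x)\}$ are then relatively closed, cover $C_\epsilon$, and are pairwise equal or disjoint. So $f$ agrees with a single $\xi_i$ on each connected subset of $C_\epsilon$.

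The sets $C_\epsilon$ form a semialgebraic family whose parameters are $\epsilon$, $r$, and the coefficients of the $e_i$. A cylindrical decomposition with the parameters ordered first splits it into finitely many families with connected fibers, and $a$ lies in one of these fibers. One more parameter merges these families into a single one.
\end{proof}

\section{Ordered fields}\label{sec:fields}

Being an obstruction is a condition on infinitely many polynomials. This section shows how conditions of this kind can be guaranteed by a single formula.

\subsection{Systems}

An ordered field $L\supseteq F$ is \emph{tame} over $F$ if every element of $L$ that is bounded in absolute value by an element of $F$ is infinitesimally close, relative to $F$, to an element of $F$; see \cite{DL}. Equivalently, the convex hull of $F$ in $L$, a valuation ring, has residue field $F$. Tameness is a first-order property of the pair $(L,F)$. It passes to intermediate fields and to the real closure of $L$. Every ordered extension of $\R$ is tame.

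\begin{definition}[System]
A \emph{system} $\Sigma$ has parameters $\tau$, unknowns $z_1,\dots,z_N$ with \emph{levels} $\lev(i)\in\{0,\dots,m\}$, and finitely many conditions of the five kinds below. Here $q\in\Z[\tau,z]$, and $y,y'$ are tuples from $\Z[\tau,z]$. Given a value of $\tau$ in $F$, a \emph{solution} is a tuple $z$ in an ordered extension of $F$ whose entries of level zero lie in $F$ and which satisfies the conditions, with
\[
K_j\coloneqq F(z_i:\lev(i)\le j),\qquad F=K_0\subseteq K_1\subseteq\dots\subseteq K_m.
\]
The \emph{algebraic conditions} are:
\begin{enumerate}[label=\upshape(a\arabic*),nosep]
\item $q=0$;
\item $y$ is linearly independent over $F(y')$;
\item $y$ is algebraically independent over $F$.
\end{enumerate}
The \emph{order conditions}, for nonempty tuples, are:
\begin{enumerate}[label=\upshape(o\arabic*),nosep]
\item $y\sim_jy'$, meaning that $\sgn(c\cdot y)=\sgn(c\cdot y')$ for every vector $c$ over $K_j$;
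\item $y\gg_jq$, meaning that $|c\cdot y|>|q|$ for every nonzero vector $c$ over $K_j$.
\end{enumerate}
The solution is \emph{tame} if $K_m$ is tame over $F$. Its \emph{dimension} is the transcendence degree of $K_m$ over $F$.
\end{definition}

Sign conditions are included, since $q>0$ means $(q)\sim_0(1)$ and $q\ne0$ is a case of (a2). By scaling $c$, the condition $y\gg_jq$ gives $|c\cdot y|>|\lambda q|$ for all $\lambda\in K_j$ and $c\neq0$. The condition $y\gg_j0$ says that $y$ is linearly independent over $K_j$.

A system $\Sigma'$ \emph{implies} a system $\Sigma$ with the same parameters if, for every $F$ and every $\tau$ in $F$, the existence of a solution of $\Sigma'$ entails that of a solution of $\Sigma$. A \emph{certificate} for $\Sigma$ is a formula $\phi(\tau)$ such that, for every $F$, the system $\Sigma$ has a solution at each $\tau$ in $F$ that satisfies $\phi$.

We will twice use the following observation. Consider an algorithm that works over every real closed field and uses only field operations and sign tests. A terminating run depends on the signs of finitely many integer polynomials in the input. Call these sign conditions the \emph{record} of the run. Any input over any real closed field that satisfies the record produces the same run, and the records of accepting runs are enumerable. Gr\"obner basis algorithms for ideal membership, ideal quotients, and elimination are of this kind. So is testing irreducibility over a finitely generated extension of $F$. Indeed, taking norms reduces this to irreducibility of a multivariate polynomial over $F$, which is a first-order property of the coefficients. See \cite{Seid} for these classical constructions.

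\subsection{Valuations}

All valuations have residue characteristic zero and are written additively. We denote the residue field of $K$ by $\bar K$. A valuation on an ordered field is \emph{convex} if $|x|\le|y|$ implies $v(x)\ge v(y)$, and $\bar K$ is then ordered. A tuple $u$ of nonzero elements is \emph{orthogonal} over $K$ if $v(c\cdot u)=\min_iv(c_iu_i)$ for all vectors $c$ over $K$.

The group of leading terms of $K$ is $\RV(K)=K^\times/\{x:v(x-1)>0\}$, with quotient map $\rv$. The valuation is defined on $\RV(K)$ and has kernel $\bar K^\times$. A \emph{morphism} $\RV(L)\to\RV(M)$ is a group homomorphism that restricts to an embedding of residue fields and induces an embedding of ordered value groups. The following embedding lemma is well known \cite{Basarab,Kuhlmann}. We include a proof of the form we need.

\begin{lemma}[Lifting leading terms]\label{lem:embed}
Let $K\subseteq L$ be valued fields. Let $M$ be a henselian valued field that is spherically complete or $|L|^+$-saturated. Let $\iota:K\to M$ be an embedding, and let $\psi:\RV(L)\to\RV(M)$ be a morphism extending the one induced by $\iota$. Then $\iota$ extends to an embedding $L\to M$ that induces $\psi$.
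\end{lemma}
\begin{proof}
We may assume that $L$ is henselian and, by Zorn's lemma, that $\iota$ has no proper extension compatible with $\psi$. Then $K$ is henselian. We show that $K=L$.

Suppose $\bar a\in\bar L\setminus\bar K$. Lift $\bar a$ to $a\in L$ and $\psi(\bar a)$ to $a'\in M$. If $\bar a$ is algebraic, use Hensel's lemma to take $a$ and $a'$ to be roots of a monic lift of its minimal polynomial and of the image of that lift. Then $a\mapsto a'$ extends $\iota$. The extension is compatible with $\psi$, as $\RV(K(a))$ is generated by $\RV(K)$ and $\bar K(\bar a)^\times$. Hence $\bar K=\bar L$.

Suppose $a\in L^\times$ has $v(a)\notin v(K^\times)$, and choose $a'$ with $\rv(a')=\psi(\rv a)$. If a positive multiple $\ell v(a)$ lies in $v(K^\times)$, take $\ell$ least. Then $\rv(a)^\ell=\rv(c)$ for some $c\in K$, and Hensel's lemma lets us adjust $a,a'$, keeping their leading terms, so that $a^\ell=c$ and $a'^\ell=\iota(c)$. In either case $a\mapsto a'$ extends $\iota$, and $\RV(K(a))$ is generated by $\RV(K)$ and $\rv(a)$. Hence $L$ is an immediate extension of $K$.

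The field $K$ has no proper immediate algebraic extension. By \cite{Kap}, any $a\in L\setminus K$ is therefore a pseudolimit of a pseudo-Cauchy sequence in $K$ of transcendental type, and sending $a$ to a pseudolimit of the image sequence extends $\iota$. Hence $K=L$.
\end{proof}

In particular, a spherically complete field contains a spherically complete immediate extension of each of its subfields. Here is a second consequence. We write $E((T^\Gamma))$ for the Hahn series field. If $E$ is ordered, we order it by the sign of the leading coefficient.

\begin{lemma}[Tame amalgamation]\label{lem:amalg}
Let $L_1,L_2$ be real closed tame extensions of $F$ with a common real closed subfield $K\supseteq F$. Then they have embeddings into a tame extension of $F$ that fix $F$ and agree on $K$.
\end{lemma}
\begin{proof}
Value each field by the convex hull of $F$. The positive elements of a real closed field form a $\mathbb{Q}$-vector space under multiplication. So we may choose a positive homomorphic section of the valuation of $K$ and extend it to $L_1$ and to $L_2$. This identifies $\RV(L_i)$ with $F^\times\times v(L_i^\times)$, compatibly on $\RV(K)$. Amalgamate the two value groups over that of $K$ in an ordered group $\Gamma$. We obtain morphisms from $\RV(L_i)$ to $\RV(M)$, where $M=F((T^\Gamma))$ is tame and spherically complete. Apply Lemma~\ref{lem:embed} to $F\subseteq K$ and then to each $K\subseteq L_i$. The embeddings preserve order since positive elements of $L_i$ are squares.
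\end{proof}

\subsection{Orthogonal bases}

A \emph{change of basis} in a system replaces each order condition by one of the following rules. Here $A$ is a square matrix of new unknowns of level $j$, and $u,u'$ are tuples of new unknowns of level $m$.
\begin{itemize}
\item Replace $y\sim_jy'$ by $\det A\ne0$, $Ay=(u,0)$, $Ay'=(u',0)$, and $u\sim_ju'$. The last condition is omitted if $u,u'$ are empty.
\item Replace $y\gg_jq$ by $\det A\ne0$, $q\ne0$, $Ay=qu$, and $u\gg_j1$.
\item Replace $y\gg_jq$ by $q=0$ and the linear independence of $y$ over the field generated over $F$ by the old unknowns of level at most $j$.
\end{itemize}
The new system clearly implies the old one.

Orthogonal bases need not exist over the fields $K_j$, so we will enlarge these fields. This may raise the dimension of the solution. The point of the next lemma is that the transcendence degree of the residue field drops nevertheless.

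\begin{lemma}[Orthogonalization]\label{lem:orth}
Suppose $\Sigma$ has a tame solution of dimension $d\ge1$ at $\tau$ over $F$. Then there are a change of basis $\Sigma'$ of $\Sigma$, a real closed field $F^*\supseteq F$, a solution of $\Sigma'$ at $\tau$ over $F^*$, and a convex real-valued valuation on the field generated by this solution, trivial on $F^*$, such that:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item the residue field is tame over $F^*$, of transcendence degree less than $d$;
\item in each condition $u\sim_ju'$ or $u\gg_j1$, the tuples $u$ and $u'$ are each orthogonal over the field of level $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
First apply the third rule to every condition $y\gg_jq$ in which $q$ vanishes at the solution. Let $L=K_m$. As $L$ is tame and $L\ne F$, the convex hull of $F$ is a proper subring of $L$. The convex subrings containing $F$ form a finite chain. The largest proper one gives a nontrivial convex valuation $v:L^\times\to\R$ that is trivial on $F$. Any subfield on which $v$ is nontrivial is cofinal in $L$. So $v$ is trivial on $K_j$ whenever a condition $y\gg_jq$ remains.

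Let stars denote ultrapowers by a nonprincipal ultrafilter on $\mathbb{N}$. For $x=(x_i)\in L^*$, let $w(x)\in\R\cup\{\pm\infty\}$ be the ultralimit of $v(x_i)$, and set
\[
\widehat L=\{x\in L^*:w(x)>-\infty\}\big/\{x\in L^*:w(x)=\infty\}.
\]
This is an ordered field containing $L$, and $w$ induces a convex real-valued valuation on it, which we again call $v$. The same construction gives subfields $\widehat K_j$, with $\widehat K_0=F^*$. Each $\widehat K_j$ is spherically complete \cite{Diarra}, since a nest of balls has a countable cofinal subnest and the ultrapower is countably saturated. By {\L}o\'s's theorem $L^*$ is tame over $F^*$. An element of the residue field of $\widehat L$ that is bounded by $F^*$ lifts to such an element of $L^*$, so this residue field is also tame over $F^*$.

We claim that the algebraic conditions hold over $F^*$ and that the order conditions hold with $\widehat K_j$ in place of $K_j$. Suppose first that $v$ is trivial on $K_j$, so that $\widehat K_j=K_j^*$. On the $K_j$-span of a finite tuple in $L$, the valuation takes finitely many values. Hence the $K_j^*$-span of this tuple in $L^*$ maps into $\widehat L$ injectively, preserving order. The order conditions of level $j$ now follow from {\L}o\'s's theorem. For $j=0$, the same argument shows that $F^*$ and $L$ are linearly disjoint over $F$ inside $\widehat L$, so the algebraic conditions persist.

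Suppose next that $v$ is nontrivial on $K_j$ and that $y\sim_jy'$. By {\L}o\'s's theorem, $(c\cdot y)(c\cdot y')\ge0$ for all $c$ over $\widehat K_j$. If $c\cdot y=0\ne c\cdot y'$, then some $y_i'\ne0$, and so $y_i\ne0$. Adding to $c_i$ an element of $K_j$ of large valuation and suitable sign would make the product negative. By symmetry the signs always agree. This proves the claim.

Put $K_0'=F^*$. For $j\ge1$, let $K_j'\subseteq\widehat K_j$ be a spherically complete immediate extension of the compositum $K_jK_{j-1}'$. Consider the transcendence degree of the residue field over $F^*$ plus the rational rank of the value group. By Abhyankar's inequality, passing from $K_{j-1}'$ to $K_j'$ raises this sum by at most the transcendence degree of $K_j$ over $K_{j-1}$. So the sum is at most $d$ for $K_m'$. The value group of $K_m'$ is nonzero, and hence its residue field has transcendence degree less than $d$.

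It remains to choose the matrices $A$ over $K_j'$, for then the new field of level $j$ lies in $K_j'$. We use the fact that a finite-dimensional ultrametric normed space over a spherically complete field has an orthogonal basis \cite[Section~2.4.4]{BGR}. For $y\gg_jq$, apply this to $c\mapsto v(c\cdot y/q)$. For $y\sim_jy'$, the maps $c\mapsto c\cdot y$ and $c\mapsto c\cdot y'$ have the same kernel and induce the same order on the quotient. Put $\nu(c)=v(c\cdot y)$ and $\nu'(c)=v(c\cdot y')$. By convexity, any two pairs $(\nu(c),\nu'(c))$ are comparable in the coordinatewise order. It follows that $(\nu+\nu')/2$ is an ultrametric norm on the quotient, written additively, and that a basis orthogonal for it is orthogonal for both $\nu$ and $\nu'$. Take as rows of $A$ a lift of such a basis, followed by a basis of the kernel.
\end{proof}

\subsection{Descent to the residue field}

With orthogonal bases in hand, the order conditions depend only on leading terms. We now show that finitely many facts about leading terms are enough to rebuild a solution.

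\begin{lemma}[Descent]\label{lem:descent}
In the conclusion of Lemma~\ref{lem:orth}, there is a system $\bar\Sigma$ that implies $\Sigma'$ and has a solution at $\tau$ over $F^*$ inside the residue field. It may be taken from a list of systems implying $\Sigma'$ that is enumerable given $\Sigma'$.
\end{lemma}
\begin{proof}
Write $F$ for $F^*$, $z$ for the solution of $\Sigma'$, and $K_0\subseteq\dots\subseteq K_m=L$ for its fields. Number the unknowns so that their levels are nondecreasing.

\smallskip
\emph{Step 1: The algebraic conditions.}
Call $i$ \emph{free} if $z_i$ is transcendental over $F(z_1,\dots,z_{i-1})$. For every other $i$, choose $P_i\in F[Z_1,\dots,Z_i]$ so that $P_i(z_1,\dots,z_{i-1},Z_i)$ is irreducible over that field and vanishes at $z_i$. Let $\kappa$ be the tuple of nonzero coefficients of the $P_i$, and write $P_i(\kappa;Z)$. Given $\kappa'$ in $F'$, a \emph{generic zero} is a tuple $z'$ in an extension of $F'$ such that $P_i(\kappa';z')=0$ for nonfree $i$, and $z_i'$ is transcendental over $F'(z_1',\dots,z_{i-1}')$ for free $i$.

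On input $(\tau,\kappa)$, an algorithm can check that the $P_i$ are successively irreducible, so that they determine the field of a generic zero up to isomorphism. It can then check the algebraic conditions of $\Sigma'$ in this field by elimination. Let $\pi(\tau,\kappa)$ be the record of this run. If $\pi(\tau',\kappa')$ holds in $F'$, then every generic zero for $\kappa'$ satisfies the algebraic conditions at $\tau'$.

\smallskip
\emph{Step 2: Finitely many leading terms.}
Let $\mathcal T$ be the first-order theory of a valued field $M_m$ of residue characteristic zero with subfields $M_0\subseteq\dots\subseteq M_m$, each of them henselian. Add a constant $[\lambda]$ for each $\lambda\in\RV(L)$, and put $[0]=0$. Let $\Delta$ consist of the sentences
\begin{gather*}
[1]=1,\qquad[\lambda][\mu]=[\lambda\mu],\qquad\sgn v([\lambda])=\sgn v(\lambda),\\
[\lambda]\in M_j\ \text{ for }\lambda\in\RV(K_j),\qquad[\lambda]+[\mu]=[\lambda+\mu]\ \text{ for }\lambda,\mu\in\bar L^\times.
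\end{gather*}
We identify $F^\times$ with $\RV(F)$. Let $\Phi$ be the sentence asserting that there are $Z_i\in M_{\lev(i)}$ with
\[
P_i([\kappa];Z)=0\ne\frac{\partial P_i}{\partial Z_i}([\kappa];Z)\ \text{ for nonfree }i,\qquad
\rv(Z_i)=\rv([\rv z_i])\ \text{ whenever }z_i\ne0.
\]
In an $|L|^+$-saturated model of $\mathcal T\cup\Delta$, the map $\lambda\mapsto\rv([\lambda])$ is a morphism taking $\RV(K_j)$ into $\RV(M_j)$. Start with the embedding $F\to M_0$, $\lambda\mapsto[\lambda]$, and apply Lemma~\ref{lem:embed} successively to embed $K_j$ in $M_j$. The image of $z$ witnesses $\Phi$. So $\Phi$ is a consequence of $\mathcal T\cup\Delta$, and hence of $\mathcal T\cup\Delta_0$ for some finite $\Delta_0\subseteq\Delta$.

\smallskip
\emph{Step 3: Patterns.}
Consider a condition $u\sim_ju'$ and a nonzero vector $c$ over $K_j$. Let $S$ be the set of indices minimizing $v(c_iu_i)$, and $S'$ the set minimizing $v(c_iu_i')$. Call $(S,S')$ the \emph{pattern} of $c$. It depends only on the values $v(c_i)$. We always have
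\begin{equation}\label{eq:meet}
S\cap S'\ne\varnothing.
\end{equation}
Otherwise take $i\in S$ and $l\in S'$, and change the signs of $c_i,c_l$ so that $c_iu_i>0>c_lu_l'$. Then $c_iu_i+c_lu_l>0>c_iu_i'+c_lu_l'$, contrary to $u\sim_ju'$. For each of the finitely many patterns, fix a \emph{representative}, a vector $\beta$ over $K_j$ with that pattern.

Let $\Lambda\subseteq\RV(L)$ be a finitely generated subgroup containing all elements named in $\Delta_0$ and $\Phi$, the leading terms of the nonzero entries of all representatives, and an element of $\RV(K_j)$ of nonzero value for each nontrivially valued $K_j$. Put
\[
\Lambda_j=\Lambda\cap\RV(K_j),\qquad\Gamma_j=v(\Lambda_j),\qquad\Gamma=\Gamma_m.
\]
Thus $\Gamma_j=0$ exactly when $v$ is trivial on $K_j$.

\smallskip
\emph{Step 4: The system $\bar\Sigma$.}
Choose a finite generating set of $\Lambda$ that is closed under inverses and contains generators of every $\Lambda_j\cap\ker v$. Introduce an unknown $\chi(\lambda)$ for each generator $\lambda$. Its level is the least $j$ with $\lambda\in\Lambda_j\cap\ker v$, or $m$ if there is no such $j$. Every $\chi(\lambda)$, $\lambda\in\Lambda$, is then written as a monomial in the unknowns. We put $\chi(0)=0$, and write $y_R$ for $(y_i)_{i\in R}$. The conditions are as follows.
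\begin{enumerate}[label=\upshape(c\arabic*)]
\item The defining relations of $\Lambda$, so that $\chi$ is a multiplicative homomorphism, and the equation $\chi(\lambda)+\chi(\mu)=\chi(\lambda+\mu)$ for each additive sentence of $\Delta_0$.
\item The record $\pi(\tau,\chi(\kappa))$.
\item The elements $\chi(\rv z_i)$, for free $i$ with $\Gamma_{\lev(i)}=0$, are algebraically independent.
\item For each condition $u\sim_ju'$ and each pattern $(S,S')$ with representative $\beta$, put $R=S\cap S'$, $y_i=\chi(\rv(\beta_iu_i))$ for $i\in S$, and $y_i'=\chi(\rv(\beta_iu_i'))$ for $i\in S'$. We require
\[
y_R\sim_jy_R',\qquad y_R\gg_j0,\qquad y_R\gg_jy_i\ \ (i\in S\setminus R),\qquad y_R'\gg_jy_i'\ \ (i\in S'\setminus R).
\]
\item For each condition $u\gg_j1$ and each $\gamma$ among the values $v(u_i)$, put $R=\{i:v(u_i)=\gamma\}$ and $y_i=\chi(\rv u_i)$. Necessarily $\gamma\le0$. We require $y_R\gg_j1$ if $\gamma=0$, and $y_R\gg_j0$ if $\gamma<0$.
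\end{enumerate}

We exhibit a solution in $\bar L$. As $\Gamma$ is free, there is a homomorphism $\sigma:\Gamma\to L^\times$ with positive values such that $v(\sigma(\gamma))=\gamma$. Set $\chi(\lambda)=\lambda/\rv(\sigma(v(\lambda)))\in\bar L^\times$. This map is the identity on $\Lambda\cap\ker v$, so the unknowns of level $j$ lie in $\bar K_j$, and (c1) and (c2) hold. A trivially valued subfield embeds in $\bar L$, which gives (c3). In (c5), orthogonality gives $y_R\gg_j0$. If $\gamma=0$, then taking residues gives $|c\cdot y_R|\ge1$ for all $c\neq0$, and scaling $c$ makes this strict.

For (c4), let $d$ be a vector over $\bar K_j$ supported on $S\cup S'$, with $d_R\ne0$. Lift it to a vector $\hat d$ over $K_j$ with the same support. By orthogonality, the sums
\begin{equation}\label{eq:lead}
\sum_{i\in S}d_iy_i\qquad\text{and}\qquad\sum_{i\in S'}d_iy_i'
\end{equation}
are nonzero and have the signs of $\sum\hat d_i\beta_iu_i$ and $\sum\hat d_i\beta_iu_i'$. So they have the same sign. Taking $d$ supported on $R$ gives the first two requirements. For $i\in S\setminus R$, the second sum does not involve $d_i$. Hence $d_R\cdot y_R\pm y_i$ both have the sign of $d_R\cdot y_R$, which is the third requirement. The fourth is symmetric.

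\smallskip
\emph{Step 5: $\bar\Sigma$ implies $\Sigma'$.}
Now let $\chi$ be any solution of $\bar\Sigma$ at some $\tau'$ over some $F'$, with fields $F'=E_0\subseteq\dots\subseteq E_m$. In the ordered field $H=E_m((T^\Gamma))$, put $[\lambda]=\chi(\lambda)T^{v(\lambda)}$ for $\lambda\in\Lambda$. Let $H_j$ be the set of series all of whose terms have the form $c[\lambda]$ with $c\in E_j$ and $\lambda\in\Lambda_j$. The group $\Gamma_j$ is free and $\chi(\Lambda_j\cap\ker v)\subseteq E_j$. So $H_j$ is a valued subfield isomorphic to $E_j((T^{\Gamma_j}))$, and in particular is henselian. By (c1), the chain $H_0\subseteq\dots\subseteq H_m=H$ is a model of $\mathcal T\cup\Delta_0$. Let $Z$ witness $\Phi$ in it.

We claim that $Z$ is a limit of generic zeros $\tilde z$ for $\chi(\kappa)$ with $\tilde z_i\in H_{\lev(i)}$. We argue by induction on the number of coordinates, with $j=\lev(i)$. If $\Gamma_j=0$, we keep $\tilde z_i=Z_i$. For free $i$ this is $\chi(\rv z_i)$, so these initial coordinates are generic by (c3). Suppose $\Gamma_j\ne0$. Then $H_j$ contains a Laurent series field over $F'$, so it has infinite transcendence degree over $F'$, and it is generated as a field by any of its balls. So for free $i$ we can choose a transcendental $\tilde z_i$ arbitrarily near $Z_i$. For nonfree $i$, the simple root $Z_i$ of $P_i$ varies continuously in $H_j$ with the earlier coordinates, by Hensel's lemma. This proves the claim.

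Fix such a $\tilde z$, close enough that $\rv(\tilde z_i)=\rv(Z_i)$ whenever $z_i\ne0$. By (c2) and Step~1, it satisfies the algebraic conditions of $\Sigma'$. We check the order conditions over the fields $H_j$, which contain the fields generated by $\tilde z$. Write $\tilde u,\tilde u'$ for the new values of $u,u'$.

Consider $u\sim_ju'$ and a nonzero vector $c$ over $H_j$. We have $v(\tilde u_i)=v(u_i)$ and $v(\tilde u_i')=v(u_i')$, and the values $v(c_i)$ are values of elements of $K_j$. So $c$ has one of the patterns $(S,S')$ of Step~3, with some representative $\beta$. The difference $v(c_i)-v(\beta_i)$ is constant on $S$ and on $S'$, and hence on $S\cup S'$ by \eqref{eq:meet}. After dividing $c$ by a nonzero element of $H_j$, we may assume that for $i\in S\cup S'$ the leading term of $c_i$ is $d_i[\rv\beta_i]$ with $d_i\in E_j^\times$. The coefficients of $c\cdot\tilde u$ and $c\cdot\tilde u'$ at the lowest possible exponents are then the two sums in \eqref{eq:lead}. By (c4), these have the signs of $d_R\cdot y_R$ and $d_R\cdot y_R'$, which are equal and nonzero. So $\tilde u\sim_j\tilde u'$.

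For $u\gg_j1$, we have $\Gamma_j=0$ and $H_j=E_j$. Given $c\ne0$, let $\gamma$ be the least $v(u_i)$ with $c_i\ne0$. By (c5), the leading term of $c\cdot\tilde u$ is $(c_R\cdot y_R)T^\gamma$, and $|c\cdot\tilde u|>1$. So $\tilde z$ solves $\Sigma'$.

\smallskip
\emph{Step 6: Enumeration.}
The definition of $\bar\Sigma$ and the argument in Step~5 use only the following data: the monomials of the $P_i$ and the record $\pi$; the group $\Lambda$ with its subgroups $\Lambda_j$ and finitely many named elements; the set $\Delta_0$ and a formal proof of $\Phi$ from $\mathcal T\cup\Delta_0$; and the homomorphism $v:\Lambda\to\R$. They require finitely many relations and memberships in $\Lambda$, finitely many equations and inequalities for $v$, and a listed representative for every pattern that arises from values in $\Gamma_j\cup\{\infty\}$. All these data except $v$ are finite objects.

Compose $v$ with an injective homomorphism from $\Gamma$ to the real algebraic numbers that is close to the inclusion on a basis. This keeps $\bar\Sigma$ and the finitely many equations and inequalities. To see that it also keeps the patterns of $u\sim_ju'$, we distinguish two cases.
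\begin{itemize}
\item The group $\Gamma_j$ is cyclic, possibly zero. Then the patterns are determined by the positions of the numbers $v(u_i)-v(u_l)$ and $v(u_i')-v(u_l')$ relative to the elements of $\Gamma_j$. A small perturbation preserves these positions. When $v$ has algebraic values, the patterns can be computed by integer linear programming.
\item The difference $v(u_i)-v(u_i')$ is independent of $i$. Then the patterns are the pairs $(S,S)$ with $S$ nonempty and $v(u_i)$ constant modulo $\Gamma_j$ on $S$. This description is computable and does not involve the order of $\Gamma$.
\end{itemize}
One of these cases holds. Otherwise $\Gamma_j$ is dense, and some element of it lies strictly between $v(u_i)-v(u_l)$ and $v(u_i')-v(u_l')$ for some $i,l$. This produces a pattern violating \eqref{eq:meet}.

So an algorithm may run through all data in which $v$ has algebraic values and each condition $u\sim_ju'$ falls into one of the two cases, check the requirements, and print $\bar\Sigma$ when they hold. By Step~5 every printed system implies $\Sigma'$, and the system we constructed is among them.
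\end{proof}

\begin{theorem}[Tame solutions have certificates]\label{thm:transfer}
Given a system $\Sigma$, one can enumerate a list of certificates for $\Sigma$ with the following property. Whenever $\Sigma$ has a tame solution at $\tau$ over a real closed field $F$, some certificate in the list holds at $\tau$ in $F$.
\end{theorem}
\begin{proof}
For any system $\Theta$, the existence of a solution with all entries in $F$ is expressed by a formula $\phi_\Theta(\tau)$, because in that case every $K_j$ equals $F$. List the formulas $\phi_\Theta$ for all $\Theta$ obtained from $\Sigma$ in finitely many steps, where a step is a change of basis followed by a choice from the list in Lemma~\ref{lem:descent}. Each such $\Theta$ implies $\Sigma$, so each $\phi_\Theta$ is a certificate for $\Sigma$.

We prove the stated property by induction on the dimension $d$ of the solution, for all systems and fields at once. If $d=0$, then $K_m=F$ and $\phi_\Sigma(\tau)$ holds. If $d\ge1$, then Lemmas~\ref{lem:orth} and~\ref{lem:descent} lead in one step to a system with a tame solution of smaller dimension at $\tau$ over some $F^*\supseteq F$. By induction, some $\phi_\Theta$ in our list holds at $\tau$ in $F^*$. By the Tarski--Seidenberg principle it holds in $F$.
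\end{proof}

\section{An effective Pierce--Birkhoff theorem}\label{sec:main}

\subsection{Obstructions are systems}

An obstruction involves all of $F[x]$, whereas an order condition involves a finite-dimensional space over one field $K_j$. The link between them is Madden's separating ideal \cite{Madden}, which is the ideal $J_0$ below. We call an obstruction \emph{tame} if its coordinates lie in a tame extension of $F$.

\begin{lemma}[Obstructions as systems]\label{lem:system}
Given a family of triples, one can enumerate a list of systems such that, for every $F$ and every $\tau$ in $F$:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item if there is a tame obstruction at $\tau$, then some listed system has a tame solution at $\tau$;
\item if a listed system has a solution at $\tau$, then there is an obstruction at $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(a,b)$ be a tame obstruction. Taking $h=0$ shows that $g(a)>0$. Call an ideal $J\subseteq F[x]$ \emph{convex} if $q\in J$ and $|h(a)|\le|q(a)|$ imply $h\in J$. The convex ideals are totally ordered by inclusion. Let
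\[
J_0=\{q\in F[x]:|q(a)|\le h(a)\text{ for some }h\in F[x]\text{ with }h(b)\le0\}.
\]
This is a convex ideal, since if $h$ serves for $q$ then $(1+r^2)h$ serves for $rq$. It does not contain $g$, and it contains every $h$ with $h(a)h(b)\le0$. For a convex ideal $J\supseteq J_0$, we have
\begin{equation}\label{eq:agree}
h(a)h(b)>0,\quad|h(a)|>|q(a)|,\quad|h(b)|>|q(b)|\qquad\text{for all }h\notin J,\ q\in J.
\end{equation}
The first two inequalities are immediate. The third follows by applying the first to $h\pm q$.

We extend $J_0$ to a chain of convex ideals. Suppose $J_i\ne F[x]$. The quotients $(J_i:h)$ with $h\notin J_i$ are convex, so there is a largest one, $\pp_i$. It is prime, contains $J_i$, and contains all zero divisors modulo $J_i$. The ideal $J_{i+1}=(J_i:\pp_i)$ is convex and strictly contains $J_i$. As $F[x]$ is noetherian, we reach $J_s=F[x]$.

The primes $\pp_i$ are totally ordered by inclusion. So we may renumber the variables in such a way that, for every $i$, an initial segment $x_1,\dots,x_{e_i}$ is a transcendence basis of $F[x]/\pp_i$. Put $B_i=F[x_1,\dots,x_{e_i}]$. The nonzero elements of $B_i$ are not zero divisors modulo $J_i$. The module $J_{i+1}/J_i$ is finitely generated over $F[x]/\pp_i$, so tensoring it with the fraction field of $B_i$ gives a nonzero finite-dimensional vector space. Let $w_i$ be a tuple in $J_{i+1}$ that gives a basis. Clearing denominators, we find a nonzero $\delta_i\in B_i$ with
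\begin{equation}\label{eq:filt}
(J_i:\delta_i)=J_i,\qquad\delta_iJ_{i+1}\subseteq(w_i)+J_i,\qquad\delta_ix_lw\in B_i\cdot w_i+J_i
\end{equation}
for every variable $x_l$ and every entry $w$ of $w_i$. Here $B_i\cdot w_i$ is the $B_i$-span of the entries.

Let $e=\max_ie_i$. No nonzero polynomial in $x_1,\dots,x_e$ lies in $J_0$. By \eqref{eq:agree}, the tuples $(a_1,\dots,a_e)$ and $(b_1,\dots,b_e)$ are each algebraically independent, and they give every polynomial the same sign. Identify the real closures of the two fields they generate and apply Lemma~\ref{lem:amalg}. We may thus assume that $a_l=b_l$ for $l\le e$, while keeping tameness and the signs of all polynomials at $a$ and at $b$.

By \eqref{eq:agree}, the points $a$ and $b$ induce one and the same ordering on the domain $F[x]/\pp_i$, which is algebraic over $B_i$. So there are $r,r'\in B_i$ such that $r'$ and all $r\pm r'x_l$ are positive in this ordering. Hence $\rho_i=r(a)/r'(a)\in F(a_1,\dots,a_{e_i})$ exceeds all $|a_l|$ and $|b_l|$.

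We now define the system. Its unknowns of level zero are the coefficients of the $w_i$, of the $\delta_i$, of nonempty finite generating sets of the $J_i$, and of the multipliers from $B_i$ in \eqref{eq:filt}. The unknown $a_l$ has level $l$ for $l\le e$, and $\rho_i$ has level $e_i$. The remaining coordinates of $a$ and all coordinates of $b$ have level $e+1$. The conditions are:
\begin{itemize}[nosep]
\item the record of a Gr\"obner basis computation verifying that $J_0\subseteq\dots\subseteq J_s=(1)$, that $g\notin J_0$, that $\delta_i\ne0$, and \eqref{eq:filt};
\item $g(a)>0$, and signs for the polynomials in $U$ and $V$ that make $a\in U$ and $b\in V$;
\item $a_1,\dots,a_e$ are algebraically independent, and $a_l=b_l$ for $l\le e$;
\item $\rho_i\pm a_l>0$ and $\rho_i\pm b_l>0$ for all $i,l$;
\item $w_i(a)\sim_{e_i}w_i(b)$, $\ w_i(a)\gg_{e_i}q(a)$, and $w_i(b)\gg_{e_i}q(b)$, for all $i<s$ and all chosen generators $q$ of $J_i$.
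\end{itemize}
Systems of this shape are enumerable. The objects above form a tame solution. Indeed, $K_{e_i}=F(a_1,\dots,a_{e_i})$, and $c\cdot w_i\notin J_i$ for every nonzero vector $c$ over $B_i$. So the last group of conditions follows from \eqref{eq:agree} on clearing denominators. This proves (i).

For (ii), take any solution of such a system over any $F$, and use the same letters for the objects it defines. Let $h\in F[x]\setminus J_0$, say $h\in J_{i+1}\setminus J_i$. By \eqref{eq:filt},
\[
\delta_i^Mh=c\cdot w_i+q'
\]
for some integer $M$, some vector $c$ over $B_i$, and some $q'\in J_i$. Moreover $c\ne0$, as $(J_i:\delta_i)=J_i$. By algebraic independence, $c(a)=c(b)$ is a nonzero vector over $K_{e_i}$, and $\delta_i(a)=\delta_i(b)$ is a nonzero element of $K_{e_i}$. The bound $\rho_i$ shows that every polynomial is bounded at $a$ and at $b$ by an element of $K_{e_i}$. So the conditions on the generators of $J_i$ give
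\[
|c(a)\cdot w_i(a)|>|\lambda q(a)|\qquad\text{for all }q\in J_i,\ \lambda\in K_{e_i},
\]
and likewise at $b$. Together with $w_i(a)\sim_{e_i}w_i(b)$, this proves \eqref{eq:agree} for $J=J_0$. Now suppose that some $h$ has $h(a)\ge g(a)>0$ and $h(b)\le0$. Then $h\in J_0$. But $g\notin J_0$, so $|h(a)|<g(a)$, a contradiction. Hence $(a,b)$ is an obstruction.
\end{proof}

\subsection{Degree is bounded}

\begin{theorem}[Obstructions are visible in bounded degree]\label{thm:uniform}
Given a family of triples, one can compute an integer $D$ and a formula $\phi$ such that the following are equivalent for every real $\tau$:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item there is a $D$-obstruction at $\tau$;
\item $\phi(\tau)$ holds;
\item there is an obstruction at $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Enumerate as $\phi_1,\phi_2,\dots$ the certificates given by Theorem~\ref{thm:transfer} for all the systems listed in Lemma~\ref{lem:system}. Each $\phi_i$ implies (iii). Consider the following first-order axioms about a pair of fields and constants $\tau,a,b$:
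\begin{itemize}[nosep]
\item $F\subseteq L$ are real closed, $L$ is tame over $F$, and $\tau$ lies in $F$;
\item $(a,b)$ is a $D$-obstruction at $\tau$, one axiom for each $D$;
\item $\phi_i(\tau)$ fails in $F$, one axiom for each $i$.
\end{itemize}
They have no model, by Lemma~\ref{lem:system}(i) and Theorem~\ref{thm:transfer}. As they are enumerable, a search through formal proofs will find a contradiction. Let $D$ be at least as large as every degree used in it, and let $\phi$ be the disjunction of the $\phi_i$ used in it. Every real closed extension of $\R$ is tame, so (i) implies (ii). We have seen that (ii) implies (iii), and (iii) implies (i) by definition.
\end{proof}

\begin{theorem}[Effective Pierce--Birkhoff]\label{thm:main}
There is a computable function $D(n,k)$ such that every max-definable spline of degree $k$ on $\R^n$ lies in $\MM_{D(n,k)}$.
\end{theorem}
\begin{proof}
Consider the family of triples in which $U$ and $V$ range independently over the family of Lemma~\ref{lem:family}, and $g$ ranges over the polynomials of degree at most $k$. Let $D=D(n,k)$ be the largest of $2$, $k$, and the integer that Theorem~\ref{thm:uniform} gives for this family. Suppose a degree-$k$ spline $f$ is not in $\MM_D$, and take $a,b$ from Lemma~\ref{lem:two}(ii). By Lemma~\ref{lem:family}, our family contains a triple of $f$ with $a\in U$ and $b\in V$. This triple has a $D$-obstruction, and therefore an obstruction. By Lemma~\ref{lem:two}(i), $f$ is not max-definable.
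\end{proof}

\subsection{Depth is bounded}

Combining Theorem~\ref{thm:main} with \eqref{eq:nine} and Theorem~\ref{thm:LLL} gives the counterpart, for transformers, of the depth bound in \cite{ABMM}.

\begin{corollary}[Bounded degree gives bounded depth]\label{cor:depth}
Let $f:\R^{n\times p}\to\R^{r\times p}$ be a spline of degree $k$ and let $D=D(np,k)$. The following are equivalent:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item $f$ is an encoder;
\item $f\in\MM_D$;
\item $f$ is an encoder with $2\lceil\log_2D\rceil$ layers, in which the numbers and dimensions of the heads and the sizes of all networks except the last are bounded in terms of $n,p,r,k$.
\end{enumerate}
If $f$ is autoregressive, the same holds with decoders in place of encoders.
\end{corollary}

The last network can be taken to have two hidden layers \cite{BHRSY}. So if one insists on networks with one hidden layer, as in \cite{Vaswani}, then one more encoder layer is enough, by \cite[Lemma~3.7]{LLL}.

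\begin{corollary}[Recognizing transformers]\label{cor:decide}
There is an algorithm that takes a spline whose pieces and partition are given with real algebraic coefficients, decides whether it is an encoder, and produces one if so. More generally, let $f_\tau$ be a family of splines with $f_\tau=\xi_i(\tau,\cdot)$ on $\{x:U_i(\tau,x)\}$, for finitely many $\xi_i\in\Z[\tau,x]$ and quantifier-free formulas $U_i$, where $\tau$ ranges over a set defined by a formula. Then the $\tau$ for which $f_\tau$ is an encoder form a semialgebraic set, and a formula for it can be computed.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:uniform} to each family $(U_i,U_j,\xi_i-\xi_j)$ to obtain $D_{ij}$ and $\phi_{ij}$. If some $\phi_{ij}(\tau)$ holds, then $f_\tau$ is not max-definable, by Lemma~\ref{lem:two}(i). If none holds, then Lemma~\ref{lem:two}(ii) shows that $f_\tau\in\MM_D$ for any $D$ exceeding all $D_{ij}$ and all $\deg\xi_i$. So the required formula is $\bigwedge_{i,j}\neg\phi_{ij}$. For a single spline, treat its coefficients as parameters and evaluate this formula by Tarski's algorithm. If it holds, run through the possible sizes and degrees in \eqref{eq:maxmin}, solving for the coefficients by Tarski's algorithm, until a representation is found. Then apply Theorem~\ref{thm:LLL}. Matrix-valued splines are treated coordinatewise.
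\end{proof}

\section{Lower bounds}\label{sec:lower}

Both of our examples build on the counterexample of Lai, Lim, and Ren \cite{LLR}. Their idea is to take $5\times5$ matrices $X,Y$ whose product is a small positive multiple of the identity, and to hide the sign of $\det X$ from all quadratic polynomials. We use the same kind of degeneration. A symmetry argument lets us hide the sign from polynomials of any prescribed degree.

Let $D\ge1$ and $N=2D+1$. Let $\mathcal Z$ be the set of all $(X,Y,s)$ with
\[
X=G\diag(a)G^{-1},\qquad Y=G\diag(b)G^{-1},\qquad a_1b_1=\dots=a_Nb_N=s>0,
\]
for some $G\in\operatorname{GL}_N(\R)$ and $a,b\in\R^N$. Note that $XY=sI$ on $\mathcal Z$.

\begin{lemma}[A hidden sign]\label{lem:hidden}
Consider finitely many polynomials in $X,Y,s$, each of degree at most $D$ in $(X,Y)$ and not identically zero on $\mathcal Z$. There are two points of $\mathcal Z$, one with $\det X>0$ and one with $\det X<0$, at which each of these polynomials has the same nonzero sign. At both points, $|Y_{ij}|<1/N$ for all $i,j$.
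\end{lemma}
\begin{proof}
Let $\xi$ be one of the polynomials. Using $a_ib_i=s$, write its restriction to $\mathcal Z$ as
\[
\xi=\sum_{j\ge0}\ \sum_{w\in\Z^N,\ \|w\|_1\le D}C_{j,w}(G)\,s^ja^{w^+}b^{w^-},
\]
with rational functions $C_{j,w}$. The expression is unique, since substituting $b_i=s/a_i$ gives distinct Laurent monomials in $s$ and $a$. Permuting the columns of $G$ together with the entries of $a$ and $b$ leaves $X$ and $Y$ unchanged. So whether $C_{j,w}$ is zero is unaffected by permuting the entries of $w$. Call $w$ \emph{sorted} if its positive entries lie in the first $D$ positions and its negative entries in the next $D$. Let $j$ be least such that some $C_{j,w}\ne0$. Then $C_{j,w}\ne0$ for some sorted $w$.

For $\alpha,\beta\in\R_{>0}^D$ and real $\eta\ne0$, set
\[
a=(\alpha,\ \eta^2/\beta,\ \eta),\qquad b=(\eta^2/\alpha,\ \beta,\ \eta),\qquad s=\eta^2,
\]
with division taken entrywise. As $\eta\to0$ from either side, $\xi/s^j$ tends to
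\[
\sum_{w\text{ sorted}}C_{j,w}(G)\prod_{i=1}^D\alpha_i^{w_i}\beta_i^{-w_{D+i}},
\]
which is a nonzero rational function of $(G,\alpha,\beta)$. Choose $(G,\alpha,\beta)$ so that none of these finitely many limits vanishes and the limit of $Y$ has entries of absolute value less than $1/N$. Since $\det X$ has the sign of $\eta$, a small positive and a small negative $\eta$ give the two points.
\end{proof}

\subsection{Depth grows with dimension}

\begin{theorem}[Deep quadratic splines]\label{thm:lower}
Let $D\ge1$, $N=2D+1$, and $n=2N^2+N$. There is a quadratic spline on $\R^n$ that lies in $\MM_N$ but not in $\MM_D$. It is an encoder, and any encoder computing it has more than $\log_9D$ layers, whatever its widths and numbers of heads.
\end{theorem}
\begin{proof}
The variables are $X,Y\in\R^{N\times N}$ and $z\in\R^N$. Let $h$ be the minimum of the polynomials
\[
\tfrac1N\pm Y_{ij},\qquad\tfrac1Nz_1\pm(XY-2z_1I)_{ij},\qquad z_1z_l-z_{l+1}\ \ (l<N),\qquad z_N,
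\]
all of degree at most two. Put $f=\min(h,\det X)^+\in\MM_N$. Where $h>0$, we have $z_1>0$, and the operator norms satisfy $\|Y\|<1$ and $\|XY-2z_1I\|<z_1$. All singular values of $XY$ then exceed $z_1$, so
\[
|\det X|\ge|\det XY|>z_1^N>z_N\ge h.
\]
Hence $f=h$ on the set where $h>0$ and $\det X>0$, and $f=0$ elsewhere. So $f$ is a quadratic spline.

Suppose $f=\max_i\min_j\xi_{ij}$ with $\deg\xi_{ij}\le D$. Substitute $z_l=2(s/4)^l$, and apply Lemma~\ref{lem:hidden} to those $\xi_{ij}$ that do not then vanish identically on $\mathcal Z$. Every $\xi_{ij}$ has the same sign at the two resulting points, and hence so does $f$. But $h>0$ at both points, so $f$ is positive at one and zero at the other. Thus $f\notin\MM_D$. The statements about encoders follow from Theorem~\ref{thm:LLL} and \eqref{eq:nine}.
\end{proof}

So any function $D(n,k)$ as in Theorem~\ref{thm:main} satisfies $D(n,2)=\Omega(\sqrt n)$.

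\subsection{Width is unbounded}

Let $x=(X,Y)\in\R^{5\times5}\times\R^{5\times5}$. Following \cite{LLR}, put $h(x)=\min_{i\ne j}\bigl((XY)_{ii}-4|(XY)_{ij}|\bigr)$. Where $h>0$, the matrix $XY$ is strictly diagonally dominant, so $\det X\ne0$. For $\epsilon>0$, define
\[
f_\epsilon(x)=\begin{cases}\bigl(h(x)-\epsilon\|x\|^2\bigr)^+&\text{if }\det X>0,\\0&\text{otherwise,}\end{cases}
\]
with the Euclidean norm. These are quadratic splines on $\R^{50}$. Their partitions are cut out by a fixed number of polynomials of degree at most five.

\begin{theorem}[Wide quadratic splines]\label{thm:width}
Every $f_\epsilon$ is an encoder. But for each $M$, if $\epsilon$ is small enough, then $f_\epsilon$ has no representation \eqref{eq:maxmin} by at most $M$ polynomials of any degrees. Consequently the number of parameters in an encoder computing $f_\epsilon$ tends to infinity as $\epsilon\to0$.
\end{theorem}
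\begin{proof}
The sets $S_\pm=\{x:\|x\|=1,\ h(x)\ge\epsilon,\ \pm\det X>0\}$ are compact and disjoint. Linear interpolation on a fine simplicial fan gives a positively homogeneous linear spline $\ell$ that is positive on $S_+$ and negative on $S_-$. It lies in $\MM_1$ by \cite{Ovch}. For a large constant $C$,
\[
f_\epsilon=\min\bigl((h-\epsilon\|x\|^2)^+,\ C(\ell^+)^2\bigr).
\]
So $f_\epsilon$ is max-definable, and hence an encoder.

Suppose $f_\epsilon=\max_i\min_j\xi_{ij}$ with at most $M$ polynomials. As in \cite[Lemma~4]{LLR}, we write $f_\epsilon(x)=\max_i\min_j\xi_{ij}(\lambda x)/\lambda^2$ and let $\lambda\downarrow0$. This shows that the sign of $f_\epsilon(x)$ is determined by the signs at $x$ of the linear and quadratic parts of the $\xi_{ij}$. These are at most $2M$ polynomials of degree at most two.

Take $D=2$ in Lemma~\ref{lem:hidden}. Let $W$ be the finite-dimensional space of restrictions to $\mathcal Z$ of polynomials in $x$ of degree at most two, with any norm. For each $2M$-tuple of unit vectors in $W$, the lemma gives a pair of points, and the same pair serves for all nearby tuples. By compactness, finitely many pairs serve for all tuples. So any $2M$ elements of $W$, zero or not, have equal signs at the two points of one of these pairs. At all these points $h=s>0$. If $\epsilon$ is less than the minimum of $h(x)/\|x\|^2$ over them, then $f_\epsilon$ is positive at one point of each pair and zero at the other. This is a contradiction.

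Finally, an encoder of fixed architecture is max-definable jointly in its input and its parameters. So it has the form \eqref{eq:maxmin} with a number of polynomials that depends only on the architecture. Only finitely many architectures have a given number of parameters.
\end{proof}

\section{Conclusion}\label{sec:conc}

The splines that are transformers form a proper subclass of all splines. We have shown that membership in this subclass is decidable, and that within it the degree and the dimensions control the depth.

\subsection{Insights}

Corollary~\ref{cor:depth} and Theorem~\ref{thm:width} separate the roles of the components of a transformer. For splines of a given degree and dimensions, a fixed amount of attention is enough, since attention need only supply the monomials up to degree $D(np,k)$. All further complexity can be placed in one feed forward network, and that network cannot be kept small. Theorem~\ref{thm:lower} shows that the intermediate degree may far exceed the degree of the output. The encoder there needs high degrees in order to find out which quadratic piece applies.

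Theorem~\ref{thm:width} also explains the role of tameness. For a positive infinitesimal $\epsilon$, the spline $f_\epsilon$ is not max-definable over a real closed field containing $\R$ and $\epsilon$. Otherwise a representation of fixed size would transfer to arbitrarily small real $\epsilon$. Yet $f_\epsilon$ is max-definable for every real $\epsilon>0$. So no single formula expresses max-definability over all real closed fields, although one does over $\R$ by Corollary~\ref{cor:decide}.

\subsection{Recommendations}

The natural next problem is the growth of the least admissible $D(n,k)$. For $k=2$ we know only that it is at least of order $\sqrt n$ and has a computable upper bound. A polynomial upper bound would make $\Theta(\log n)$ the exact depth for quadratic splines that are encoders. Any explicit bound from our method will require quantitative substitutes for the ultrapower in Lemma~\ref{lem:orth} and for the compactness arguments in Lemma~\ref{lem:descent} and Theorem~\ref{thm:uniform}. It would also be worth knowing whether depth remains bounded once layer normalization is allowed, since division and square roots take us outside the setting of \eqref{eq:maxmin}.

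\end{document}
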